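# On Random-Direction Monte Carlo Sampling from Arbitrary Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hit-and-run algorithm, with uniform directions and exact sampling along the chosen line, when the target is an arbitrary Borel probability measure on $R^k$, $k\ge2$. Schmeiser and Chen proved convergence for every target that has a density. We remove that assumption.

The algorithm has a canonical version whose distribution converges in total variation from every starting point, and whose sample means of integrable functions converge almost surely. The limit need not be the target. For a target that is not a point mass, the limit is the target from almost every start if and only if no null set of lines contains almost all the chords joining a set of probability strictly between 0 and 1 to its complement. This condition holds if the lower local dimension of the target exceeds $k-1$ almost everywhere. If that dimension is below $k-1$ almost everywhere, the chain does not move from almost any start. Under a hypothesis on the mass of small balls, we decide the borderline case in terms of rectifiability.

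We also give a polynomial rate, from bounded starting densities, for compactly supported targets with Frostman exponent above $k-1$, and we construct a planar target with infinitely many nontrivial ergodic classes.

**Keywords:** ergodic theorem, Hausdorff dimension, hit-and-run, Markov chain, orthogonal projection, singular measure, sliced measure.

## 1 Introduction

We consider the estimation of an integral $E_\phi(h)=\int h\,d\phi$ by Markov chain sampling, where $\phi$ is a Borel probability measure on $R^k$ and $k\ge 2$. The measure need not have a density. It may live on a surface or a fractal, or mix components of different dimensions.

The hit-and-run algorithm [Smith, 1984] draws a random line through the current point and resamples from $\phi$ conditioned on that line. Bélisle, Romeijn and Smith [1993] proved convergence in total variation for bounded, almost everywhere continuous densities on bounded open sets. Our starting point is Schmeiser and Chen [1991, Theorems 4.2 and 4.3]. For uniform directions and every density, they proved convergence in total variation and a strong law of large numbers.

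Later work gives a general theory for irreducible chains [Tierney, 1994], other direction mechanisms [Bélisle, Boneh and Caron, 1998], and an abstract formulation [Andersen and Diaconis, 2007]. Mixing bounds for convex bodies and log-concave densities include Lovász and Vempala [2006], Chen and Eldan [2022], Kook and Vempala [2026] and Zhang [2026]. Related chains run on the boundary of a domain [Boender *et al.*, 1991; Comets *et al.*, 2009]. For the two-component Gibbs sampler, Berti, Pratelli and Rigo [2008] characterize the strong law for arbitrary targets. Their criterion for ergodicity in total variation assumes a density with respect to a product measure.

The description of hit-and-run makes sense for any $\phi$, but we know of no convergence theorem for it in that generality. Without a density there is no ready formula for the transition kernel, and irreducibility can fail. We generalize the theorems of Schmeiser and Chen, for exact line sampling, in the following directions.

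(a) For every $\phi$, a move of the chain has an explicit symmetric density with respect to $\phi$ itself (Theorems 3.1 and 3.2).

(b) For every $\phi$ and every starting point, the distributions converge in total variation and the sample means of integrable functions converge almost surely. We identify the limits (Theorems 4.1 and 4.2).

(c) We give a necessary and sufficient geometric condition for the limit to be $\phi$ from almost every start (Theorem 4.3). The critical dimension is $k-1$ (Theorem 5.1 and Corollary 5.1).

The main tool is the structure theorem of De Philippis and Rindler [2016]. We use it to show that, in almost every direction, the conditional distributions over the singular part of the projected measure are point masses. The closest result we know is that of Tasso [2025], who relates singular projections, almost everywhere injectivity and unrectifiability under the assumption that the conditional distributions are atomic. Theorem 3.2 does not need that assumption.

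Section 2 defines the sampler and Section 3 computes its kernel. Section 4 contains the convergence theorems, and Section 5 relates them to dimension. Section 6 gives a rate, Section 7 gives an example with many classes, and Section 8 is a discussion. Three proofs are deferred to appendices.

## 2 Random-Direction Sampling Without a Density

Put $m=k-1$. Let $\sigma$ be the uniform probability measure on the unit sphere of $R^k$, let $C_k$ be the area of that sphere, and let $\omega_m$ be the volume of the unit ball of $R^m$. For a unit vector $\theta$, let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$, and let $\ell(x,\theta)=x+R\theta$. The *chord* $\ell_{xy}$ is the whole line through distinct points $x$ and $y$. The invariant measure $\Lambda$ on lines is the image of $\sigma(d\theta)\,dz$ under $(\theta,z)\mapsto\ell(z,\theta)$, where $dz$ is Lebesgue measure on $\theta^\perp$.

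Write $\phi_\theta$ for the image of $\phi$ under $\pi_\theta$, and $f_\theta$ for the density of its absolutely continuous part. Let $\phi_{\theta,z}$ be a jointly measurable version of the conditional distribution of $\phi$ given $\pi_\theta=z$. A *hit-and-run step* from $x$ draws $\theta$ from $\sigma$ and then draws the next point from $\phi_{\theta,\pi_\theta x}$.

This determines the step only for $\phi$-almost every $x$. To define it everywhere we take limits over thin tubes, as in the construction of sliced measures [Mattila, 1995, Chapter 10]. Call $\ell=\ell(x,\theta)$ *sliceable* if there is a finite measure $\phi^\ell$ on $R^k$ such that

$$\lim_{\delta\downarrow0}\delta^{-m}\int G\Big(\frac{\pi_\theta(y-x)}{\delta},\,y\Big)\phi(dy)=\int\!\!\int_{\theta^\perp}G(u,y)\,du\,\phi^\ell(dy)\tag{2.1}$$

for every continuous compactly supported $G$. The *slice* $\phi^\ell$ depends only on the line, and is carried by its intersection with the support of $\phi$. For all other lines set $\phi^\ell=0$. Let $M(\ell)=\phi^\ell(R^k)$, and call $\ell$ *regular* if $M(\ell)>0$. The integrals on the left of (2.1) are continuous in $(\ell,\delta)$, so the set of sliceable lines and the map $\ell\mapsto\phi^\ell$ are Borel.

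**Lemma 2.1** *Fix $\theta$. For Lebesgue-almost every $z$, the line $\ell(z,\theta)$ is sliceable, with slice $f_\theta(z)\phi_{\theta,z}$. For almost every $z$ with respect to the singular part of $\phi_\theta$, it is not sliceable.*

**Proof:** For $g\in C_c(R^k)$, the projection of $g\phi$ is $(\int g\,d\phi_{\theta,z})\,\phi_\theta(dz)$. By the differentiation theorem, for Lebesgue-almost every $z$ this projection differs on $B(z,\delta)$ from $f_\theta(z)\int g\,d\phi_{\theta,z}$ times Lebesgue measure by $o(\delta^m)$ in total variation. This gives (2.1) for $G(u,y)=\psi(u)g(y)$ with $\psi\in C_c(\theta^\perp)$. Let $g$ range over a countable dense family that includes nonnegative cutoffs $g_j\uparrow1$. The cutoffs bound the masses locally, so (2.1) extends to all $G$ by approximation.

At almost every $z$ for the singular part, $\int g_j\,d\phi_{\theta,z}>0$ for some $j$, and the projection of $g_j\phi$ has infinite Lebesgue derivative at $z$. Thus (2.1) fails. ■

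In particular, $\Lambda$-almost every line is sliceable. For every Borel set $A$, the function $z\mapsto\phi^{\ell(z,\theta)}(A)$ is the density of the absolutely continuous part of the projection of $\phi|_A$. Also, for Borel $g\ge0$,

$$\int_{\{x:\,M(\ell(x,\theta))>0\}}g\,d\phi=\int_{\theta^\perp}\Big(\int g\,d\phi^{\ell(z,\theta)}\Big)dz.\tag{2.2}$$

**Algorithm 1**

step 0. Take any $X_0\in R^k$ and put $i=0$.

step 1. Draw $\theta_i$ from $\sigma$ and put $\ell=\ell(X_i,\theta_i)$.

step 2. If $\ell$ is regular, draw $X_{i+1}$ from $\phi^\ell/M(\ell)$. Otherwise put $X_{i+1}=X_i$.

step 3. Increase $i$ by one and return to step 1.

Theorem 3.2 will show that nothing is lost by staying put on lines that are not regular.

## 3 The Transition Probability Kernel and Time Reversibility

Let $K$ be the transition kernel of Algorithm 1. Define

$$p(y\mid x)=\frac{2}{C_k\,|x-y|^{k-1}M(\ell_{xy})}\quad\text{if $y\ne x$ and $\ell_{xy}$ is regular,}$$

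and $p(y\mid x)=0$ otherwise. Put $b(x)=\int p(y\mid x)\phi(dy)$.

**Theorem 3.1** *For every $x\in R^k$ and every Borel $g\ge0$ with $g(x)=0$,*

$$\int\sigma(d\theta)\int g\,d\phi^{\ell(x,\theta)}=\frac2{C_k}\int_{\{y\ne x:\ \ell_{xy}\text{ sliceable}\}}\frac{g(y)}{|x-y|^{m}}\,\phi(dy).\tag{3.1}$$

*Consequently, for $\phi$-almost every $y\ne x$, the chord $\ell_{xy}$ is regular if it is sliceable, and*

$$K(x,A)=(1-b(x))I_A(x)+\int_Ap(y\mid x)\,\phi(dy).\tag{3.2}$$

**Proof:** See Appendix A. ■

When $\phi$ has density $f$, the product $p(y\mid x)f(y)$ is almost everywhere the transition density that Schmeiser and Chen obtained for exact line sampling.

**Corollary 3.1** *The chain is time reversible with respect to $\phi$. For every Borel $\Phi\ge0$ vanishing on the diagonal,*

$$\int\Lambda(d\ell)\iint\Phi\,d\phi^\ell d\phi^\ell=\frac2{C_k}\iint_{\{\ell_{xy}\text{ sliceable}\}}\frac{\Phi(x,y)}{|x-y|^m}\,\phi(dx)\phi(dy).\tag{3.3}$$

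**Proof:** Reversibility follows from the symmetry of $p$. For (3.3), take $g=\Phi(x,\cdot)$ in (3.1), integrate against $\phi(dx)$, and apply (2.2) for each $\theta$. ■

Equation (3.3) is a version of the Blaschke–Petkantschin formula for arbitrary finite measures.

**Theorem 3.2** *For $\sigma$-almost every $\theta$, the conditional distribution $\phi_{\theta,z}$ is a point mass for almost every $z$ with respect to the singular part of $\phi_\theta$.*

**Proof:** See Appendix B. ■

**Corollary 3.2** *Whatever version of $\phi_{\theta,z}$ is used, the hit-and-run step from $x$ has distribution $K(x,\cdot)$ for $\phi$-almost every $x$. As an operator on $L^2(\phi)$, $K$ is self-adjoint and satisfies $0\le K\le I$.*

**Proof:** Over the absolutely continuous part of $\phi_\theta$, the two steps agree by Lemma 2.1. Over the singular part, Algorithm 1 stays put by Lemma 2.1, and for almost every $\theta$ the hit-and-run step does so by Theorem 3.2. Fubini's theorem gives the first claim. Thus $K$ is an average of conditional expectations, which are orthogonal projections. ■

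The last argument is the familiar reason for the positivity of hit-and-run; see Rudolf and Ullrich [2013]. Since $\phi$ is invariant, every statement below about $\phi$-almost every starting point holds for every version of the algorithm.

## 4 Asymptotic Convergence Results

We first decompose the state space in Lemmas 4.1 and 4.2. Theorems 4.1 and 4.2 then give the limits, and Theorem 4.3 says when they are the desired ones.

Call disjoint Borel sets $A$ and $B$ *linked* if no $\Lambda$-null Borel set of lines contains $\ell_{xy}$ for $\phi\otimes\phi$-almost every $(x,y)\in A\times B$. For sets of positive measure, this says that the line through independent points drawn from $\phi(\cdot\mid A)$ and $\phi(\cdot\mid B)$ has a law that is not singular with respect to $\Lambda$. The definition involves neither the chain nor any conditioning on lines.

**Lemma 4.1** *For disjoint Borel sets $A$ and $B$, the following are equivalent:*

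(i) *$A$ and $B$ are linked;*

(ii) *$\int\phi^\ell(A)\phi^\ell(B)\,\Lambda(d\ell)>0$;*

(iii) *$\int_A\int_Bp(y\mid x)\,\phi(dy)\phi(dx)>0$.*

**Proof:** Each is equivalent to the statement that the pairs in $A\times B$ with sliceable chord have positive measure. For (ii) this is (3.3), and for (iii) it is Theorem 3.1. For (i), the lines that are not sliceable form a $\Lambda$-null set. On the other hand, (3.3) shows that the pairs whose chord is sliceable and lies in a given $\Lambda$-null set have measure zero. ■

Call a Borel set *isolated* if it is not linked to its complement. By (iii), the isolated sets form a $\sigma$-field $\mathcal I$. Let

$$S_0=\{x\in R^k:b(x)=0\}$$

be the set of points from which the chain never moves. Every Borel subset of $S_0$ is isolated.

**Lemma 4.2** *Up to a $\phi$-null set, $R^k\setminus S_0$ is the disjoint union of at most countably many atoms $S_1,S_2,\dots$ of $(\mathcal I,\phi)$. The restriction of $\phi$ to such an atom is not concentrated at one point.*

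**Proof:** Remove from $R^k\setminus S_0$ all its atoms, and call the remainder $B$. For every $n$, the set $B$ splits into $n$ isolated sets of equal measure. Hence $\{p>0\}\cap(B\times R^k)$ has $\phi\otimes\phi$-measure at most $1/n$. Therefore $\int_Bb\,d\phi=0$, and so $\phi(B)=0$. Finally, if $\{x\}$ is isolated and has positive measure, then $b(x)=0$. ■

An analogous atomicity result for the Gibbs sampler is Theorem 3.10 of Berti, Pratelli and Rigo [2008]. We call $S_1,S_2,\dots$ the *classes*. Let $\Pi$ be conditional expectation given $\mathcal I$. Thus $\Pi g=g$ on $S_0$, and $\Pi g=\phi(S_j)^{-1}\int_{S_j}g\,d\phi$ on $S_j$ for $j\ge1$.

**Lemma 4.3** *For $g\in L^1(\phi)$, $K^ng\to\Pi g$ in $L^1(\phi)$. For $g\in L^2(\phi)$ the convergence also holds in $L^2(\phi)$.*

**Proof:** By Corollary 3.2 and the spectral theorem, $K^n$ converges strongly on $L^2(\phi)$ to the projection onto the fixed vectors of $K$. By (3.2),

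$$\mathcal E(g)\overset{def}{=}\langle g,(I-K)g\rangle=\tfrac12\iint(g(x)-g(y))^2p(y\mid x)\,\phi(dx)\phi(dy).\tag{4.1}$$

So $g$ is fixed exactly when all the sets $\{g>t\}$, $t$ rational, are isolated. The projection is therefore $\Pi$. Since $K$ and $\Pi$ are contractions of $L^1(\phi)$, the $L^1$ statement follows by approximation. ■

Write $\|\cdot\|$ for the total variation norm.

**Theorem 4.1** *Let $\phi$ be any Borel probability measure on $R^k$. For every $x\in R^k$,*

$$\lim_{n\to\infty}\|K^n(x,\cdot)-K^\infty(x,\cdot)\|=0,$$

*where $K^\infty(x,\cdot)=\delta_x$ for $x\in S_0$, and otherwise*

$$K^\infty(x,dy)=\frac{\Pi[p(\cdot\mid x)](y)}{b(x)}\,\phi(dy).$$

*For $j\ge1$ and $\phi$-almost every $x\in S_j$, the limit is $\phi(\cdot\mid S_j)$. For every starting distribution $\mu_0$, $\|\mu_0K^n-\mu_0K^\infty\|\to0$.*

**Proof:** The case $x\in S_0$ is immediate. Otherwise put $r=1-b(x)<1$ and $g=p(\cdot\mid x)$. By reversibility, one step carries the measure $g\phi$ to $(Kg)\phi$. Conditioning on the time of the first move gives

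$$K^n(x,\cdot)=r^n\delta_x+\sum_{i=1}^nr^{i-1}(K^{n-i}g)\,\phi .$$

The limit follows from Lemma 4.3 and $\sum_{i\ge1}r^{i-1}=1/b(x)$. For almost every $x\in S_j$, the function $g$ vanishes almost everywhere off $S_j$, so $\Pi g=b(x)I_{S_j}/\phi(S_j)$. The last claim follows by dominated convergence. ■

**Theorem 4.2** *Let $h$ be a real Borel function that is integrable with respect to $\phi$, and fix $j_0\ge0$. From every starting point $x$, the sample mean*

$$\bar h_n=\frac1{n-j_0+1}\sum_{i=j_0}^nh(X_i)$$

*converges almost surely. The limit is $h(x)$ if $x\in S_0$. Otherwise it is $(\Pi h)(X_\tau)$, where $\tau$ is the time of the first move. For $j\ge1$ and $\phi$-almost every $x\in S_j$, it is the mean of $h$ under $\phi(\cdot\mid S_j)$.*

**Proof:** Start the chain from $\phi$. Birkhoff's theorem gives convergence almost surely and in $L^1$. We claim that the limit is $(\Pi h)(X_0)$.

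Suppose first that $h\in L^2(\phi)$, and put $g=h-\Pi h$. Since $\mathcal E(\Pi h)=0$, the sequence $(\Pi h)(X_i)$ is almost surely constant. The covariances $\langle g,K^ng\rangle$ tend to zero by Lemma 4.3, so the sample means of $g$ tend to zero in $L^2$. This proves the claim for such $h$, and approximation in $L^1(\phi)$ proves it in general.

Thus the limit is $(\Pi h)(x)$ from $\phi$-almost every start $x$. From any $x\notin S_0$, the time $\tau$ is almost surely finite and the law of $X_\tau$ is absolutely continuous with respect to $\phi$. The strong Markov property completes the proof. ■

**Theorem 4.3** *Let $\phi$ be any Borel probability measure on $R^k$ other than a point mass. The following are equivalent.*

(a) *Every Borel set $A$ with $0<\phi(A)<1$ is linked to its complement.*

(b) *$\|K^n(x,\cdot)-\phi\|\to0$ for $\phi$-almost every $x$.*

(c) *For every integrable $h$, $\bar h_n\to E_\phi(h)$ almost surely from $\phi$-almost every $x$.*

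*When these hold, $\phi(S_0)=0$, and the limits in* (b) *and* (c) *hold from every $x\notin S_0$.*

**Proof:** Condition (a) says that $\mathcal I$ is trivial. In that case $\phi(S_0)>0$ would force every Borel set to have measure 0 or 1, making $\phi$ a point mass. So $\phi(S_0)=0$. Also $\Pi$ is expectation under $\phi$, and Theorems 4.1 and 4.2 give the remaining assertions.

If (a) fails for $A$, then the chain started from almost every point of $A$ stays in $A$. Hence (b) fails, and (c) fails for $h=I_A$. ■

## 5 The Critical Dimension

We now replace condition (a) by conditions on small balls. Let

$$U(x)=\int|x-y|^{-m}\phi(dy),\qquad E_+=\{U<\infty\},\qquad E_0=\Big\{x:\limsup_{r\downarrow0}r^{-m}\phi(B(x,r))>0\Big\}.$$

A measure is *rectifiable* if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ and is carried by countably many $C^1$ hypersurfaces. The zero measure is included.

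The next lemma combines (3.3) with the classical energy argument for projections; compare Mattila [1995, Theorem 9.7].

**Lemma 5.1** *The projection of $\phi|_{E_+}$ is absolutely continuous for almost every $\theta$. Almost every pair in $E_+\times E_+$ has a regular chord.*

**Proof:** Let $\gamma_\delta$ be the centered Gaussian density on $\theta^\perp$ with covariance $\delta^2I$. For $y\neq0$, the probability $\sigma\{|\pi_\theta y|<r\}$ is at most a constant times $(r/|y|)^m$, and is asymptotic to $(2\omega_m/C_k)(r/|y|)^m$ as $r\downarrow0$. Hence $\int\gamma_\delta(\pi_\theta y)\sigma(d\theta)$ is at most a constant times $|y|^{-m}$, and tends to $(2/C_k)|y|^{-m}$.

Let $A,B\subset\{U\le n\}$, and convolve the projections of $\phi|_A$ and $\phi|_B$ with $\gamma_\delta$. The inner product of the results in $L^2(\Lambda)$ is

$$\int_A\int_B\int\gamma_{\sqrt2\delta}(\pi_\theta(x-y))\,\sigma(d\theta)\phi(dx)\phi(dy).$$

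Taking $A=B$, Plancherel's theorem and monotone convergence show that the projections have densities in $L^2(\Lambda)$, to which the convolutions converge. This proves the first claim. Dominated convergence then gives

$$\int\phi^\ell(A)\phi^\ell(B)\,\Lambda(d\ell)=\frac2{C_k}\int_A\int_B|x-y|^{-m}\phi(dx)\phi(dy)<\infty .$$

For disjoint $A$ and $B$, comparison with (3.3) shows that almost every chord from $A$ to $B$ is sliceable, hence regular. Countably many such products cover $E_+\times E_+$ off the diagonal. The diagonal is null because $E_+$ contains no atom of $\phi$. ■

**Theorem 5.1** *Suppose that $\phi$ is not a point mass and that*

$$\phi(E_+\cup E_0)=1.\tag{5.1}$$

*Then the conditions of Theorem 4.3 hold if and only if $\phi|_{E_0}$ is rectifiable and $\phi$ is not carried by a hyperplane. When they hold, $S_0$ also has Lebesgue measure zero.*

Hypothesis (5.1) excludes only the points where $r^{-m}\phi(B(x,r))$ tends to zero, but too slowly to be integrable against $dr/r$.

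**Proof:** *Necessity.* If a hyperplane carries $\phi$, then almost every line through a point of it meets it only at that point. So the hyperplane lies in $S_0$.

Suppose instead that $\phi|_{E_0}$ is not rectifiable. The set where the limit superior defining $E_0$ exceeds $t$ has $\mathcal H^m$-measure at most a constant times $1/t$ [Mattila, 1995, Theorem 6.9]. Thus $E_0$ has $\sigma$-finite $\mathcal H^m$-measure. Splitting it into rectifiable and purely unrectifiable parts [Mattila, 1995, Chapter 15], we find a Borel set $A$ with $\phi(A)>0$ that is either $\mathcal H^m$-null, or purely $m$-unrectifiable with $\mathcal H^m(A)<\infty$. In both cases $\pi_\theta A$ is Lebesgue-null for almost every $\theta$. In the second case this is the Besicovitch–Federer theorem [Mattila, 1995, Theorem 18.1]. By (2.2) and Fubini's theorem, almost every point of $A$ lies in $S_0$.

Either way $\phi(S_0)>0$, so the conditions of Theorem 4.3 fail.

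*Sufficiency.* On a $C^1$ hypersurface, $\pi_\theta$ is a local diffeomorphism wherever $\theta$ is not tangent. By Fubini's theorem, a rectifiable measure therefore has absolutely continuous projections for almost every $\theta$. With Lemma 5.1, the same is true of $\phi$. Consequently, for every $\Lambda$-null set $N$,

$$\ell(x,\theta)\notin N\quad\text{for $\phi\otimes\sigma$-almost every $(x,\theta)$.}\tag{5.2}$$

Suppose that complementary sets $A$ and $B$ of positive measure are not linked, and let the null set $N$ contain almost all chords between them. By Lemmas 4.1 and 5.1, they cannot both meet $E_+$ in positive measure. So we may assume that $\phi|_B$ is rectifiable. Partition $B$, up to a null set, into pieces of $C^1$ hypersurfaces, and let $H_y$ be the affine tangent hyperplane at $y$.

For fixed $x$, the map $y\mapsto(y-x)/|y-x|$ is a local diffeomorphism from the hypersurface to the sphere wherever $x\notin H_y$. It therefore sends the restriction of $\phi$ to $\{y\in B:x\notin H_y\}$ to a measure absolutely continuous with respect to $\sigma$. By (5.2), almost every pair in $A\times B$ with $x\notin H_y$ has its chord outside $N$. Such pairs must then form a null set. Thus $H_y$ carries $\phi|_A$ for almost every $y\in B$.

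The intersection of two distinct hyperplanes has null projections, so it is $\phi$-null. Hence these $H_y$ all equal one hyperplane $H$. Since $y\in H_y$, the hyperplane $H$ carries $\phi$, which is a contradiction.

Finally, apply (5.2) to the set of lines that are not sliceable. Polar coordinates and Fubini's theorem show that, for Lebesgue-almost every $x$, the chord $\ell_{xy}$ is sliceable for $\phi$-almost every $y$. Theorem 3.1 then gives $b(x)>0$. ■

**Corollary 5.1** *Let $d(x)=\liminf_{r\downarrow0}\log\phi(B(x,r))/\log r$. If $d>k-1$ almost everywhere with respect to $\phi$, then the conditions of Theorem 4.3 hold. If $d<k-1$ almost everywhere, then $\phi(S_0)=1$.*

**Proof:** If $d(x)>m$, then $x\in E_+$, so Lemmas 4.1 and 5.1 give the first claim. If $d(x)<m$, then the limit superior defining $E_0$ is infinite. Such points form an $\mathcal H^m$-null set, and the necessity argument above applies. ■

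Both behaviors occur in dimension exactly $k-1$. In the plane, the chain converges to normalized arc length on any finite union of segments that are not all collinear. It does not move under the natural measure on the four-corner Cantor set, which is purely unrectifiable.

A target with a density has $d=k$ almost everywhere. The exact sampler of Schmeiser and Chen agrees with $K$ almost everywhere, and from each point of its state space it moves according to a density. Conditioning on its first move therefore recovers their theorems for that sampler from every start.

## 6 Rate of Convergence

The chord formula also gives a rate above the critical dimension. We use a weak Poincaré inequality in the sense of Röckner and Wang [2001].

**Theorem 6.1** *Suppose that $\phi$ has bounded support and that $\phi(B(x,r))\le Cr^s$ for all $x$ and $r$, where $k-1<s<k$. Let*

$$0<\alpha<\alpha_s=\frac{s-k+1}{k-s}.$$

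*There is a constant $c=c(\phi,\alpha)$ such that, if $\mu_0$ has a density at most $w$ with respect to $\phi$, then*

$$\|\mu_0K^n-\phi\|\le c\,w\,n^{-\alpha},\qquad n\ge1.$$

*If $s>k-\frac12$, then for every bounded Borel $h$ and the stationary chain, $\sqrt n(\bar h_n-E_\phi(h))$ converges in law to a centered, possibly degenerate, normal distribution.*

**Proof:** Under these hypotheses, Dąbrowski, Orponen and Villa [2022, Theorem 1.2] prove that $\int M^q\,d\Lambda<\infty$ for $1\le q<(k+1-s)/(k-s)=2+\alpha_s$. Fix $\beta\in(\alpha,\alpha_s)$. Then

$$\varepsilon(T)\overset{def}{=}\int_{\{M>T\}}M^2\,d\Lambda=O(T^{-\beta}).$$

The potential $U$ is bounded, so almost every chord is regular by Lemma 5.1. Let $D$ be the diameter of the support. For $0\le h\le1$, put

$$J(\ell)=\iint(h(x)-h(y))^2\,\phi^\ell(dx)\phi^\ell(dy)\le M(\ell)^2.$$

Equations (3.3) and (4.1) give

$$\mathrm{Var}_\phi(h)\le\frac{C_kD^m}4\int J\,d\Lambda,\qquad\mathcal E(h)=\frac12\int_{\{M>0\}}\frac JM\,d\Lambda.$$

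Splitting at $M=T$ and writing $c_0=C_kD^m/2$, we obtain

$$\mathrm{Var}_\phi(h)\le c_0T\,\mathcal E(h)+c_0\,\varepsilon(T).\tag{6.1}$$

Let $v_n=\mathrm{Var}_\phi(K^nh)$. Since $0\le K\le I$, we have $0\le\mathcal E(K^nh)\le v_n-v_{n+1}$. Applying (6.1) to $K^nh$ gives $v_{n+1}\le c_0T(v_n-v_{n+1})+c_0\varepsilon(T)$. By induction,

$$v_n\le\Big(1+\frac1{c_0T}\Big)^{-n}+c_0\,\varepsilon(T).$$

The choice $T=n^{\alpha/\beta}$ gives $v_n=O(n^{-\alpha})$, uniformly in $h$.

If $\mu_0=g\phi$ and $i=\lfloor n/2\rfloor$, then

$$\mu_0K^n(A)-\phi(A)=\mathrm{Cov}_\phi(K^ig,\,K^{n-i}I_A).$$

The Cauchy–Schwarz inequality and the bound on $v_n$, applied to $g/w$ and $I_A$, prove the first claim.

The same argument shows that the autocovariances of a bounded $h$ are $O(n^{-\alpha})$. If $s>k-\frac12$, we may take $\alpha>1$. A stationary ergodic reversible chain with summable autocovariances satisfies the central limit theorem [Kipnis and Varadhan, 1986]. ■

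For example, the central limit theorem applies to the natural measures on the Sierpiński gasket, the Sierpiński carpet and the Menger sponge.

## 7 Targets with Many Classes

Without (5.1), the decomposition in Lemma 4.2 can be infinite. Write points of the plane as $(w,t)$, and let $P_v(w,t)=w-vt$. Up to a linear change of coordinate, this is the projection along $(v,1)$.

**Lemma 7.1** *There is a compactly supported probability measure $\nu$ on $R\times[0,2]$ whose image under $P_v$ is singular for every $v\in[0,1]$ and absolutely continuous for almost every $v\in[3,4]$.*

**Proof:** See Appendix C. ■

**Theorem 7.1** *There is a probability measure on $R^2$ with infinitely many classes. Conditioning it on one class gives a target that satisfies the conditions of Theorem 4.3, although its projections are singular for an interval of directions.*

**Proof:** Let $g_v$ be the density of the image of $\nu$ under $P_v$, for almost every $v\in[3,4]$. Let $\nu_w$ be the translate of $\nu$ by $(w,3)$. Since

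$$\int_R\Big(\int_3^4\!\int_Rg_v(a)\,g_v(a-w+3v)\,da\,dv\Big)dw=1,$$

the inner integral is positive for some $w$. By Lemma 4.1(ii), the disjoint supports of $\nu$ and $\nu_w$ are then linked under $\rho=(\nu+\nu_w)/2$.

Let $\rho_i$ be the translate of $\rho$ by $iL(\frac12,1)$. Choose $L$ so large that the supports are disjoint and every chord between two different supports has direction $(v,1)$ with $v\in[0,1]$. Put $\phi=\sum_{i\ge1}2^{-i}\rho_i$. Its projections along these directions are singular, so $\phi^\ell=0$ for almost every line in these directions. By Lemma 4.1(ii), the support of each $\rho_i$ is isolated. Each support contains two linked sets, so it is not almost contained in $S_0$. Hence each contains a class, up to a null set.

Whether two subsets of a class are linked is unaffected by conditioning on that class. The conditioned measure therefore satisfies condition (a), and it is not a point mass by Lemma 4.2. ■

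## 8 Discussion

Theorem 4.1 depends on the randomness of the direction. Let $V$ be uniform on $[0,1)$, let $B$ be an independent fair Bernoulli variable, and let $a\in(0,1)$ be irrational. Take as target the law of $(V,\,V+aB\bmod1)$. With coordinate directions, the chain is a lazy simple random walk on a doubly infinite path, and its distribution has no limit in total variation. With uniform directions it converges to the target, by Theorem 5.1.

Our results assume that the slices can be sampled exactly. We have not treated the Barker and Metropolis variations of Schmeiser and Chen, whose acceptance probabilities are defined through a density. We do not claim that the exponent in Theorem 6.1 is optimal. When (5.1) fails, Theorem 4.3 still decides convergence, but we do not know a criterion in terms of small balls.

## Appendix A: Proof of Theorem 3.1

Translate so that $x=0$, and first let $g\ge0$ be continuous with compact support in $R^k\setminus\{0\}$. Let $\rho$ be the image of $g(y)|y|^{-m}\phi(dy)$ under $y\mapsto y/|y|$. The spherical cap

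$$\Gamma(\theta,\delta)=\{\theta':\theta'\cdot\theta>0,\ |\pi_\theta\theta'|<\delta\}$$

has area asymptotic to $\omega_m\delta^m$. Moreover,

$$\rho(\Gamma(\theta,\delta))=\int G(\pi_\theta y/\delta,\,y)\,\phi(dy),\qquad G(u,y)=g(y)|y|^{-m}I_{\{y\cdot\theta>0,\ |u|<|y|\}}.$$

The function $G$ is bounded and compactly supported. Its discontinuities lie where $|u|=|y|$, or where $y\cdot\theta=0$ and $y$ is in the support of $g$. If $\ell=\ell(0,\theta)$ is sliceable, both sets are null for $du\,\phi^\ell(dy)$. So (2.1) applies to $G$ and gives

$$\lim_{\delta\downarrow0}\frac{\rho(\Gamma(\theta,\delta))}{\omega_m\delta^m}=\int_{\{y\cdot\theta>0\}}g\,d\phi^\ell<\infty.$$

By the differentiation theorem for measures [Mattila, 1995, Theorem 2.12], the singular part of $\rho$ is carried by the points where this derivative is infinite. On the sliceable directions, therefore, $\rho$ has the displayed limit as its density with respect to area. Since $\phi^\ell=0$ on the other lines,

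$$\rho\{\theta:\ell(0,\theta)\text{ sliceable}\}=C_k\int\sigma(d\theta)\int_{\{y\cdot\theta>0\}}g\,d\phi^{\ell(0,\theta)}=\frac{C_k}2\int\sigma(d\theta)\int g\,d\phi^{\ell(0,\theta)}.$$

The last step uses the symmetry $\theta\mapsto-\theta$. This is (3.1) for continuous $g$. Both sides thus define the same Radon measure on $R^k\setminus\{0\}$, which proves (3.1) for Borel $g$.

Now let $g$ be the indicator of the set of $y\ne x$ for which $\ell_{xy}$ is sliceable but not regular. The left side of (3.1) vanishes, so this set is $\phi$-null. Finally, take $g(y)=I_A(y)/M(\ell_{xy})$ when $y\ne x$ and $\ell_{xy}$ is regular, and $g(y)=0$ otherwise. The left side of (3.1) is then $K(x,A\setminus\{x\})$, and (3.2) follows. ■

## Appendix B: Proof of Theorem 3.2

We use the following case of De Philippis and Rindler [2016, Theorem 1.1].

> Let $F$ be an $R^q$-valued Radon measure on $R^N$ satisfying $\sum_iA_i\partial_iF=0$ in the sense of distributions, where the $A_i$ are constant matrices. At almost every point for the singular part of $|F|$, there is $\zeta\in R^N\setminus\{0\}$ such that $\big(\sum_i\zeta_iA_i\big)\frac{dF}{d|F|}=0$.

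Let $(W,T)\in R^m\times R$ have law $\phi$. Up to sign and a null set, directions are parametrized by $(v,1)$ with $v\in R^m$. Projection along $(v,1)$ agrees with $(w,t)\mapsto w-tv$ up to a linear isomorphism of the range. Let $Q_v$ be the law of $W-Tv$, and let $Q(dv,da)=dv\,Q_v(da)$, a Radon measure on $R^{2m}$.

For $j=0,1,2$, choose jointly measurable conditional expectations

$$c_j(v,a)=E\Big(\frac{T^j}{1+T^2}\ \Big|\ W-Tv=a\Big),$$

computed from a regular conditional distribution, and put $F_j=c_jQ$. We have $c_0>0$, $c_0+c_2=1$ and $|c_1|\le\frac12$. Hence $F=(F_0,F_1,F_2)$ is a Radon measure, and $|F|$ is equivalent to $Q$.

For $\psi\in C_c^\infty(R^{2m})$ and fixed $(w,t)$, the derivative of $\psi(v,w-tv)$ in $v_i$ has integral zero. That is,

$$\int(\partial_{v_i}\psi-t\,\partial_{a_i}\psi)(v,w-tv)\,dv=0.$$

Multiply by $t^j/(1+t^2)$, for $j=0,1$, and integrate against $\phi$. This gives

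$$\nabla_vF_0=\nabla_aF_1,\qquad\nabla_vF_1=\nabla_aF_2.\tag{B.1}$$

By the quoted theorem, at almost every point for the singular part of $Q$ there is $(\xi,\eta)\in R^m\times R^m$, not zero, with

$$c_0\xi=c_1\eta,\qquad c_1\xi=c_2\eta.$$

Since $c_0>0$, we must have $\eta\ne0$, and therefore $c_1^2=c_0c_2$. This is the case of equality in the Cauchy–Schwarz inequality. It forces $T$, and hence $W=a+Tv$, to be constant under the conditional distribution.

Let $Z$ be the Borel set where $c_1^2<c_0c_2$. We have shown that $I_ZQ$ has a Lebesgue density $q(v,a)$. By uniqueness of disintegration over $v$, for almost every $v$ we have $I_Z(v,a)Q_v(da)=q(v,a)\,da$. For these $v$, the singular part of $Q_v$ is carried by points whose conditional distribution is a point mass. ■

For $k=2$, the measures $F_j$ are, up to sign, the second derivatives of a convex function of $(v,a)$. The key step then follows already from the rank-one theorem of Alberti [1993].

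## Appendix C: Proof of Lemma 7.1

The construction is of the Venetian blind type used by Falconer [1986], written as a digit expansion in the manner of Sawyer [1987]. The additional point is an $L^2$ estimate for the projected measures.

*Construction.* Divide the positive integers into consecutive blocks, the $j$th having $4^j+1$ members. Put $\epsilon_j=4^{-j}$. As $n$ runs through block $j$, let $v_n$ take the values $0,\epsilon_j,2\epsilon_j,\dots,1$ in order, and let $N_n=4^{j+2}$.

Set $L_1=1$ and $s_n=L_n/N_n$. Set $L_{n+1}=2s_n$ if $n$ ends a block, and $L_{n+1}=s_n$ otherwise. Let $q_n=(N_1\cdots N_n)^{-1}$, with $q_0=1$. For $n$ in block $j$,

$$s_n=2^{j-1}q_n,\qquad L_n=2^{j-1}q_{n-1},\qquad\sum_{i\ge n+2}L_i\le2L_{n+2}\le\tfrac12\epsilon_js_n.\tag{C.1}$$

Take independent $\xi_n$, uniform on $\{0,s_n,\dots,(N_n-1)s_n\}$, and let $\nu$ be the law of

$$Y=\sum_n\xi_n\,(v_n,1).$$

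It has compact support in $R\times[0,2]$.

The second coordinate $\sum_n\xi_n$ has a density at most 1. Indeed, let $V_n$ be uniform on $[0,L_n]$ and independent of the $\xi_i$. Then $\xi_n+V_{n+1}$ has the law of $V_n$ plus an independent variable, which is either zero or uniform on $\{0,s_n\}$. By induction, $\xi_1+\dots+\xi_n+V_{n+1}$ has the law of $V_1$ plus an independent variable. Let $n\to\infty$.

*Singular projections.* Fix $v\in[0,1]$, and choose $n$ in block $j$ with $|v_n-v|\le\epsilon_j$. Then

$$\Big|\sum_{i\ge n}\xi_i(v_i-v)\Big|\le\epsilon_jL_n+4s_n\le2\epsilon_jL_n.$$

So $P_vY$ lies in a union of $1/q_{n-1}$ intervals, of total length at most $4\epsilon_j2^{j-1}$. This tends to zero with $j$, so the law of $P_vY$ is singular.

*Absolutely continuous projections.* Let $Y'$ be an independent copy of $Y$, and write $Y-Y'=(W,T)$. Let $E$ be the event that $T\ne0$ and $W/T\in[2,5]$. Off $E$, we have $|W-vT|\ge|T|$ for all $v\in[3,4]$. Since $T$ has a density at most 1,

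$$\int_3^4\delta^{-1}P(|W-vT|<\delta)\,dv\le2+2\,\mathbb E(|T|^{-1}I_E).\tag{C.2}$$

The integrand bounds the squared $L^2$ norm of the law of $P_vY$ convolved with the uniform density on $[0,\delta]$. If the right side is finite, Fatou's lemma and weak compactness give an $L^2$ density for almost every $v\in[3,4]$. It remains to bound that side.

Put $\eta_i=\xi_i-\xi_i'$. On $E$, let $u=W/T$, and let $n$ be the first index with $\eta_n\ne0$, lying in block $j$. Put $\kappa_n=|v_{n+1}-v_n|$, which is 1 if $n$ ends the block and $\epsilon_j$ otherwise. By (C.1), the tail $r=\sum_{i\ge n+2}|\eta_i|$ is at most $\epsilon_js_n/2$. Also $1\le u-v_i\le5$ for all $i$.

The identity

$$(u-v_{n+1})T=\sum_{i\ge n}\eta_i(v_i-v_{n+1})$$

gives $5|T|\ge\kappa_ns_n-r$. Hence

$$|T|\ge\kappa_ns_n/10.\tag{C.3}$$

The identity $\sum_{i\ge n}\eta_i(u-v_i)=0$ gives $|\eta_n|\le5L_{n+1}+5r\le11s_n$. For fixed $n$, the event

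$$\eta_1=\dots=\eta_{n-1}=0,\qquad0<|\eta_n|\le11s_n$$

has probability at most $22q_n$.

If $n$ does not end its block, then $u-v_{n+1}<u-v_n$ and $L_{n+1}=s_n$. The same identity then gives

$$|\eta_{n+1}|\ge|\eta_n|-5r\ge(1-3\epsilon_j)L_{n+1}.$$

The event $|\eta_{n+1}|\ge(1-3\epsilon_j)L_{n+1}$ is independent of $\eta_1,\dots,\eta_n$. Its probability is at most $2(3\epsilon_j+1/N_{n+1})^2\le32\epsilon_j^2$.

By (C.1) and (C.3), the last index of block $j$ contributes $O(q_n/s_n)=O(2^{-j})$ to $\mathbb E(|T|^{-1}I_E)$. Each of the other $4^j$ indices contributes $O(\epsilon_jq_n/s_n)=O(4^{-j}2^{-j})$. The sum over all blocks is finite, as required in (C.2). ■
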